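\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\td}{\tau_{\mathrm{d}}}
\newcommand{\htd}{\hat{\tau}_{\mathrm{d}}}

\title{Fixed-Time Disturbance Estimation for Euler-Lagrangian Systems
Using a Sliding Mode Observer without Velocity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper constructs a sliding mode observer that recovers the external torque on an Euler-Lagrangian system of any dimension from its position and input torque. The observer never inverts the inertia matrix, and it needs neither a velocity signal nor a bound on the speed. Instead, the acceleration is assumed to be bounded by a known quadratic function of the speed, as it is for revolute manipulators under bounded torques. Let the $r$-th derivative of the disturbance have a known bound $L$. With an exact model and exact positions, the estimate is exact after a prescribed time that does not depend on the initial state of the plant. With a model whose derivatives are suitably bounded, a model error $\epsilon_\eta$, and position noise $\epsilon$ below a speed-independent threshold, the error at speed $V$ is
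$O\big(L^{2/(r+2)}\epsilon^{r/(r+2)}+(1+V^2)\epsilon+\epsilon_\eta\big)$.
None of $\epsilon$, $\epsilon_\eta$ and $V$ is known to the observer. If the first joint is cyclic and its inertia is not constant, then for small noise and all speeds above a fixed level, no estimator improves this bound by more than a constant factor.
\end{abstract}

\noindent\textbf{Keywords:} disturbance estimation, Euler-Lagrangian system, sliding mode observer, fixed-time convergence, measurement noise, worst-case accuracy.

\section{Introduction}

A robot that shares its workspace with people has to notice a collision quickly and judge its strength, preferably without additional sensors~\cite{haddadin}. This leads to the problem of estimating an unknown input of an Euler-Lagrangian system from the commanded torque and the joint positions. Two features make the problem difficult. The Coriolis terms are quadratic in the unmeasured velocity, and the disturbance is separated from the noisy measurement by two integrations.

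Many observers address parts of this problem. The generalized momentum observer~\cite{deluca} avoids the inverse inertia matrix, and its sliding mode version~\cite{garofalo} converges in finite time, but both use the velocity. The sliding mode observers in~\cite{davila,zlw} use positions only, but they invert the inertia matrix and assume a bounded speed. Global velocity observers for general mechanical systems were obtained in~\cite{astolfi} without disturbances and in~\cite{romero} with constant disturbances. They converge asymptotically and use the inverse inertia matrix. For time-varying disturbances, global finite-time or fixed-time observers are known for one degree of freedom (DoF)~\cite{apaza,hal} and for particular classes of systems with more joints~\cite{apazathesis,texis}.

Another approach is to differentiate the position. Exact differentiators~\cite{levant98,levant03} exist with fixed-time convergence~\cite{moreno} and, recently, with the best possible worst-case error at every order~\cite{seeber}. They require a known bound on a higher derivative of the signal. The bound may vary with time~\cite{livne18} or be supplied by a norm observer~\cite{oliveira}, but for a manipulator it depends on the speed that is to be estimated. Moreover, the acceleration jumps whenever the commanded torque does. The recent design for Euler-Lagrangian systems in~\cite{gkesoulis} prescribes an envelope for the velocity error, under restrictions on the initial velocity, and does not estimate the disturbance.

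Zhang and Wollherr~\cite{zw} proposed an observer with neither inertia inversion nor velocity feedback. Their main theorem~\cite[Theorem~2]{zw} assumes bounded velocity and acceleration, and brings a sliding variable to zero within a time bound proportional to its initial size. The resulting estimate is a low-pass filtered copy of the disturbance. The speed bound enters the switching gain, a numerically differentiated velocity is still needed in the feedforward term, and position noise is not analyzed.

The contribution of this paper is an inversion-free observer without these limitations. The bounds on velocity and acceleration are replaced by a quadratic growth condition, under which the speed may be unbounded. We prove the following.
\begin{itemize}
\item For any number of joints, the velocity is recovered exactly from noise-free positions in a fixed time (Theorem~\ref{th:vel}). So is the disturbance, if the model is exact and the $r$-th derivative of the disturbance has a known bound (Theorem~\ref{th:main}).
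\item For a smooth model and noise $\epsilon$ below a fixed threshold, the leading error term has order $\epsilon^{r/(r+2)}$ with a coefficient independent of the speed. The speed $V$ contributes only a term of order $V^2\epsilon$ (Theorem~\ref{th:main}).
\item For small noise, both terms are unavoidable if the first joint is cyclic and its inertia is not constant (Theorem~\ref{th:lower}).
\end{itemize}
To our knowledge, neither the global fixed-time result for general inertia matrices nor the joint dependence of the optimal error on noise and speed was known. Unlike~\cite{astolfi,romero}, we need a bound on the applied torques in order to verify the growth condition. Unlike~\cite{seeber}, we obtain optimality only up to constants.

Several ingredients are borrowed. The momentum coordinates come from~\cite{deluca}, and the use of a position-level output in front of them from~\cite{zw}. The injections are unit-vector versions~\cite{nagesh} of bi-limit homogeneous injections~\cite{andrieu,moreno}. Errors with small integrals are handled as in filtering differentiators~\cite{livne20}. The new steps are a filter that finds the time scale of the motion in a fixed time, and a transformation that prevents a velocity error of order $\sqrt{\epsilon}$ from reaching the torque estimate. Sec.~\ref{sec:main} develops the observer, Sec.~\ref{sec:exp} proves the lower bound, and Sec.~\ref{sec:concl} discusses what remains open.

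\section{Main Results}\label{sec:main}

We begin with the model and the assumptions. We then show that the momentum balance becomes a slightly perturbed integrator chain when it is evaluated along a suitable approximation of the motion. The last two subsections generate this approximation and estimate the input of the chain.

\subsection{Problem Formulation}

Consider the $n$-DoF system
\begin{equation}\label{eq:plant}
M(q)\ddot q+N(q,\dot q)+G(q)+F(\dot q)=\tau+\td+\eta,\qquad y=q+\nu .
\end{equation}
Here $M$, $G$ and $F$ are the identified inertia matrix, gravity and friction. The Coriolis vector is $N=\dot M\dot q-\nabla_qK(q,\dot q)$, where $K(q,v)=\frac12v^\top M(q)v$. The input $\tau$ and the output $y$ are available. The disturbance $\td$, the lumped model error $\eta$ and the noise $\nu$ are not. All these signals are measurable and locally bounded on $[0,\infty)$, and $\dot q$ is locally absolutely continuous. In terms of the momentum $\xi=M(q)\dot q$, the system reads
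\begin{equation}\label{eq:mom}
\dot\xi=\beta(q,\dot q)+\tau+\td+\eta,\qquad
\beta(q,v)=\nabla_qK(q,v)-G(q)-F(v).
\end{equation}

We write $\|\cdot\|$ for the Euclidean norm and the norms it induces on linear and bilinear maps. Relations that involve time derivatives hold almost everywhere. For two known constants $\ell,v_0>0$, let
\[
\langle v\rangle=(v_0^2+\|v\|^2)^{1/2},\qquad
\Omega(t)=\langle\dot q(t)\rangle,\qquad T_0=\ell/v_0 .
\]

\begin{assumption}\label{as:motion}
The motion satisfies $\|\ddot q(t)\|\le\Omega(t)^2/\ell$.
\end{assumption}

\begin{assumption}\label{as:model}
The maps $M$ and $F$ are $C^2$, $G$ is $C^1$, and there is $\sigma>0$ such that, for all $q,v\in\R^n$,
\begin{gather*}
\|M\|\le\sigma,\qquad \|D_qM\|\le\sigma/\ell,\qquad
\|D_q\beta\|\le\sigma\langle v\rangle^2/\ell^2,\\
\|D_v\beta\|\le\sigma\langle v\rangle/\ell,\qquad
\|D_qD_v\beta\|\le\sigma\langle v\rangle/\ell^2,\qquad
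\|D_v^2\beta\|\le\sigma/\ell .
\end{gather*}
\end{assumption}

\begin{remark}
A revolute manipulator has a uniformly positive definite inertia matrix, bounded gravity and quadratically bounded Coriolis terms. If its friction grows at most linearly and the applied torques are bounded, then $\|\ddot q\|\le\alpha+\alpha'\|\dot q\|^2$ for some $\alpha,\alpha'>0$. Assumption~\ref{as:motion} then holds for every initial state, with $\ell=1/\alpha'$ and $v_0^2\ge\alpha/\alpha'$, even if the speed tends to infinity. It also follows from the acceleration bound assumed in~\cite{zw}. Assumption~\ref{as:model} holds for some $\sigma$ whenever $M$, $DM$, $D^2M$, $DG$, $DF$ and $D^2F$ are bounded. This covers revolute manipulators with viscous and smoothed Coulomb friction.
\end{remark}

Fix an integer $r\ge1$ and a constant $L>0$. We call $\td$ \emph{regular} on an interval if $\td^{(r-1)}$ exists there and is $L$-Lipschitz. The task is to estimate $\td(t)$ whenever $\td$ has been regular during a window of fixed length before $t$.

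\subsection{System Transformation}

The quantities $\xi$ and $\beta(q,\dot q)$ in~\eqref{eq:mom} are not available, so we evaluate them along a curve $z$ close to $q$. A first-order differentiator gives a velocity error of order $\sqrt\epsilon$ under noise of size $\epsilon$. However, if the velocity estimate is exactly $\dot z$, then the terms linear in this error can be integrated by parts, and all that remains is of order $\epsilon$.

\begin{lemma}\label{lm:trans}
Let Assumptions~\ref{as:motion} and~\ref{as:model} hold, and let $c\ge1$ and $0\le\epsilon\le\ell$. Suppose that, on a compact interval, an absolutely continuous curve $z$ and its derivative $w=\dot z$ satisfy
\begin{equation}\label{eq:close}
\|z-q\|\le c\,\epsilon,\qquad \|w-\dot q\|\le c\,\Omega\sqrt{\epsilon/\ell}.
\end{equation}
Then there are absolutely continuous $a_0,a_1$ and measurable $\gamma_1,\gamma_2$ such that
\begin{equation}\label{eq:trans}
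M(z)w=\xi+\dot a_0+\gamma_1,\qquad
\beta(z,w)=\beta(q,\dot q)+\dot a_1+\gamma_2,
\end{equation}
and, with $\bar c=7c^3$,
\begin{equation}\label{eq:transb}
\|a_0\|\le\bar c\,\sigma\epsilon,\qquad
\|a_1\|+\|\gamma_1\|\le\bar c\,\sigma\epsilon\,\Omega/\ell,\qquad
\|\gamma_2\|\le\bar c\,\sigma\epsilon\,\Omega^2/\ell^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\tilde q=z-q$, $B=D_v\beta(q,\dot q)$ and $\dot M=\frac{d}{dt}M(q)$. The identities~\eqref{eq:trans} hold with $a_0=M(q)\tilde q$, $a_1=B\tilde q$ and
\begin{align*}
\gamma_1&=\big(M(z)-M(q)\big)w-\dot M\tilde q,\\
\gamma_2&=\big[\beta(z,w)-\beta(q,w)\big]
+\big[\beta(q,w)-\beta(q,\dot q)-B(w-\dot q)\big]-\dot B\tilde q .
\end{align*}
By~\eqref{eq:close}, $\langle w\rangle\le2c\Omega$. Hence $\|a_0\|\le c\sigma\epsilon$, $\|a_1\|\le c\sigma\epsilon\Omega/\ell$ and $\|\gamma_1\|\le3c^2\sigma\epsilon\Omega/\ell$. The two assumptions give
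\[
\|\dot B\|\le\sigma\Omega\|\dot q\|/\ell^2+\sigma\|\ddot q\|/\ell\le2\sigma\Omega^2/\ell^2 .
\]
Using Taylor's theorem for the second bracket, the three terms of $\gamma_2$ are bounded by $4c^3$, $c^2/2$ and $2c$ times $\sigma\epsilon\Omega^2/\ell^2$. This proves~\eqref{eq:transb}.
\end{proof}

\subsection{Observer Design}

This subsection constructs a curve that satisfies~\eqref{eq:close}. We first introduce the injection terms, which will be used twice. For an integer $m\ge2$, $\theta>0$ and $0\le i\le m$, let
\[
\mu(\theta)=\max\{\theta^{-1/m},\theta^{1/m}\},\qquad
p_i(\theta)=\theta\mu(\theta)^i,\qquad
\phi_{m,i}(x)=p_i(\|x\|)\frac{x}{\|x\|}\quad(x\neq0).
\]
For $i<m$ we set $p_i(0)=0$ and $\phi_{m,i}(0)=0$. We set $p_m(0)=1$ and let $\phi_{m,m}(0)$ be the closed unit ball. Equations containing $\phi_{m,m}$ are differential inclusions. Their solutions exist locally and can be continued while they stay bounded~\cite[\S7]{filippov}. Our statements apply to every solution.

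Each $p_i$ is piecewise a power function with exponent $1\pm i/m$. Therefore, for $i<m$, $\theta>0$ and $\lambda\ge0$,
\begin{equation}\label{eq:scale}
\min\{\lambda^{1/m},\lambda^2\}\le\frac{p_i(\lambda\theta)}{p_i(\theta)}\le\max\{\lambda^{1/m},\lambda^2\}.
\end{equation}
For $i=m$ the same holds with $\lambda^{1/m}$ replaced by $1$.

The next lemma is a variant of the fixed-time differentiator theorem of~\cite{moreno}. We prove it directly, since we need vector signals, perturbations in every channel, and constants independent of $n$.

\begin{lemma}\label{lm:chain}
There are positive constants $k_1,\dots,k_m,C_m$, depending only on $m$, with the following property. Let $\vartheta\ge0$, and let $x_0,\dots,x_{m-1}:[t_0,t_1]\to\R^n$ be absolutely continuous and satisfy
\begin{equation}\label{eq:chain}
\dot x_{i-1}=x_i-k_i\phi_{m,i}(x_0+b_0)+b_i,\qquad 1\le i\le m,\qquad x_m=0,
\end{equation}
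where $\|b_i\|\le p_i(\vartheta)$ for $0\le i<m$ and $\|b_m\|\le p_m(\vartheta)+\|x_{m-1}\|$.

(a). If $t_1-t_0\ge4m^2$, then $\|x_i(t_1)\|\le C_mp_i(\vartheta)$ for $0\le i<m$.

(b). If $t_1-t_0\ge\Delta>0$, then each $\|x_i(t_1)\|$ has a bound that depends only on $m$, $\vartheta$ and $\Delta$. In particular, solutions do not escape in finite time.
\end{lemma}

\begin{proof}
\emph{Step 1: radial maps.}
Let $\Psi(X)=\psi(\|X\|)X/\|X\|$ and $\Psi(0)=0$. Suppose that $\psi$ is continuous, $\psi(1)=1$, and $\psi$ consists of two power functions with exponents in $[1/2,2]$. At radius $\varrho$, the Jacobian of $\Psi$ is symmetric with eigenvalues among $\psi'(\varrho)$ and $\psi(\varrho)/\varrho$. Since $\psi(\varrho)/\varrho$ lies between $\varrho^{-1/2}$ and $\varrho$, the eigenvalues lie in $[\varrho/16,\,16\varrho^{-1/2}]$ for $\varrho\le4$.

Along a segment of length $D$ with arclength $u$, we have $\varrho\ge|u-u_0|$ for some $u_0$. Thus $\int\varrho\,du\ge D^2/4$ and $\int\varrho^{-1/2}du\le3\sqrt D$. Integrating the Jacobian gives, for $\|X\|,\|\bar X\|\le4$ and $D=\|X-\bar X\|$,
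\begin{equation}\label{eq:radial}
\|\Psi(X)-\Psi(\bar X)\|\le48\sqrt D,\qquad
(X-\bar X)^\top\big(\Psi(X)-\Psi(\bar X)\big)\ge D^3/64 .
\end{equation}

\emph{Step 2: gains and scaling.}
Set $\delta_{m-1}=8^{-2m}/4$ and $g_m=2/\delta_{m-1}^2$. For $i=m-1,\dots,1$, define
\[
\lambda_i=\frac12\Big(\frac{\delta_i}{48}\Big)^2,\qquad
c_i=\frac{\lambda_i^2}{64},\qquad
\delta_{i-1}=\Big(\frac{c_i}{192}\Big)^2,\qquad
g_i=\frac{192\,g_{i+1}}{c_i^2}.
\]
Then $\delta_{i-1}\le c_i/4\le\lambda_i\le\delta_i$. Let $k_0=1$, $k_i=g_1\cdots g_i$ and $\Gamma=\delta_0^{-m}$. We claim that, for $\theta>\Gamma\vartheta$,
\begin{equation}\label{eq:claim}
\begin{split}
&\|x_i\|\le k_ip_i(\theta)\ \text{ on }[\bar t,t_1]\text{ for all }i<m\\
&\quad\Longrightarrow\quad
\|x_i\|\le k_ip_i(\theta/2)\ \text{ on }[\bar t+m/\mu(\theta),\,t_1]\text{ for all }i<m.
\end{split}
\end{equation}
Assume the first line. After a change on a null set, the bounds on the $b_i$ hold everywhere. Use the time $u=\mu(\theta)(t-\bar t)$, denote $d/du$ by a prime, and put
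\[
X_i=\frac{x_i}{k_ip_i(\theta)},\qquad
B_i=\frac{b_i}{k_ip_i(\theta)},\qquad
Y_i=\frac{\phi_{m,i}(x_0+b_0)}{p_i(\theta)} .
\]
Then~\eqref{eq:chain} becomes
\[
X_{i-1}'=g_i(X_i-Y_i+B_i),\qquad 1\le i\le m .
\]
We have $\|X_i\|\le1$. By~\eqref{eq:scale}, $\|B_i\|\le\delta_0$ for $i<m$. Since $\mu\ge1$, we also have $g_m\|B_m\|\le2$. From $Y_0=X_0+B_0$ we get $\|Y_0\|\le2$, so $\|Y_i\|\le4$ and $\|X_{i-1}'\|\le6g_i$ for $1\le i\le m$.

For $1\le i<m$, we can write $Y_i=\Psi_i(Y_{i-1})$, where $\Psi_i$ is a map as in Step~1 with exponents $\frac{m-i}{m-i+1}$ and $\frac{m+i}{m+i-1}$. For $i=m$ these exponents lie in $[0,2]$. Hence, if $Y_{m-1}\ne0$, then $Y_m$ is a positive multiple of $Y_{m-1}$ and $\|Y_m\|\ge\min\{1,\|Y_{m-1}\|^2\}$.

\emph{Step 3: the inner channels.}
We show by induction that
\begin{equation}\label{eq:track}
\|X_i-Y_i\|\le\delta_i\quad\text{for }u\ge i,\qquad 0\le i<m .
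\end{equation}
For $i=0$ this is the bound on $B_0$. Let $i\ge1$, fix $u_1\ge i$, and put $A=\Psi_i^{-1}(X_i(u_1))$, so that $\|A\|\le1$. Let $\Delta_i=c_i/(24g_{i+1})\le1$. On $[u_1-\Delta_i,u_1]$ we have
\[
\|X_i-\Psi_i(A)\|\le6g_{i+1}\Delta_i=\frac{c_i}4,\qquad
\|Y_i-\Psi_i(X_{i-1})\|\le48\sqrt{\delta_{i-1}}=\frac{c_i}4,\qquad
\|B_i\|\le\frac{c_i}4 .
\]
By~\eqref{eq:radial}, the distance $D=\|X_{i-1}-A\|$ therefore satisfies
\[
D'\le g_i\big(-D^2/64+3c_i/4\big)\le-g_ic_i/4\qquad\text{whenever }D\ge\lambda_i .
\]
Since $D\le2$ and $g_ic_i\Delta_i/4=2$, it follows that $D(u_1)\le\lambda_i$. At time $u_1$, this yields
\[
\|X_i-Y_i\|=\|\Psi_i(A)-\Psi_i(Y_{i-1})\|\le48\sqrt{\lambda_i+\delta_{i-1}}\le\delta_i .
\]

\emph{Step 4: the switching channel.}
Write $\delta=\delta_{m-1}$. Suppose that $u\ge m-1$ and $\|X_{m-1}\|\ge3\delta$. By~\eqref{eq:track}, $\|Y_{m-1}\|\ge2\delta$, and hence $\|Y_m\|\ge4\delta^2$. The cosine of the angle between $X_{m-1}$ and $Y_m$ is at least $(\|X_{m-1}\|-\delta)/(\|X_{m-1}\|+\delta)\ge1/2$. Consequently,
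\[
\|X_{m-1}\|'\le-2g_m\delta^2+2=-2 .
\]
For $u\ge m$ we thus have $\|X_{m-1}\|\le3\delta$ and $\|Y_{m-1}\|\le4\delta=8^{-2m}$. Two applications of~\eqref{eq:scale} give $\|Y_0\|\le8^{-m}$ and $\|Y_i\|\le1/8$ for $i<m$. Then $\|X_i\|\le1/4$ by~\eqref{eq:track}. Since $p_i(\theta)/4\le p_i(\theta/2)$, this proves~\eqref{eq:claim}.

\emph{Step 5: iteration.}
Take $\theta_*>\Gamma\vartheta$. The solution is bounded on $[t_0,t_1]$, so the first line of~\eqref{eq:claim} holds with $\bar t=t_0$ and $\theta=2^j\theta_*$ for some $j$. Halving $\theta$ down to $\theta_*$ takes a time of at most
\begin{equation}\label{eq:sum}
\sum_{j\ge1}\frac{m}{\mu(2^j\theta_*)}\le\frac{2m}{1-2^{-1/m}}\le4m^2 .
\end{equation}
In case (a) we obtain $\|x_i(t_1)\|\le k_ip_i(\theta_*)$. Letting $\theta_*\downarrow\Gamma\vartheta$ gives the assertion with $C_m=k_m\Gamma^2$. In case (b), choose $\theta_*$ so large that the sum in~\eqref{eq:sum} is at most $\Delta$.
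\end{proof}

A differentiator for $q$ needs a gain that dominates $\ddot q$, while~\eqref{eq:close} does not allow a much larger one. Its time constant should therefore be comparable to the unknown quantity
\[
H(t)=\ell/\Omega(t).
\]
Let $\rho=\ell/200$ and $\operatorname{sat}(a)=\max\{-1,\min\{1,a\}\}$. We generate the time constant $h$ by
\begin{equation}\label{eq:filter}
\dot\zeta=\frac{y-\zeta}{h},\qquad
\dot\zeta_0=v_0-\frac{\zeta_0}{h},\qquad
\dot h=\operatorname{sat}\Big(4-\frac{\sqrt{\|y-\zeta\|^2+\zeta_0^2}}{\rho}\Big),
\end{equation}
where $\zeta(0)\in\R^n$ and $\zeta_0(0)\in\R$ are arbitrary and $0<h(0)\le T_0$. Thus $h$ decreases when the filter lags far behind its input and increases when the lag is small.

\begin{lemma}\label{lm:scale}
Let Assumption~\ref{as:motion} hold and $\|\nu(t)\|\le\rho$ for all $t$. Then the solution of~\eqref{eq:filter} exists on $[0,\infty)$ with $h>0$, and
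\[
10^{-7}H(t)\le h(t)\le H(t)/3\qquad\text{for all }t\ge6T_0 .
\]
\end{lemma}

\begin{proof}
Define the vectors $e=(q-\zeta,\zeta_0)$, $U=(\dot q,v_0)$ and $\bar\nu=(\nu,0)$ in $\R^{n+1}$, and let $\chi=\|e\|/\rho$. Then
\[
\dot e=U-(e+\bar\nu)/h,\qquad \|U\|=\Omega,\qquad
\|\dot U\|\le\Omega^2/\ell,\qquad |\dot H|\le1,\qquad H\le T_0 .
\]
Moreover, $\dot h=1$ if $\chi\le2$, $\dot h=-1$ if $\chi\ge6$, and
\begin{equation}\label{eq:chi}
\dot\chi\le\big(200h/H+1-\chi\big)/h .
\end{equation}

\emph{Existence.}
Let $J=h/\max\{1,2\chi-3\}^2$, so that $0<J\le h$. We claim that
\begin{equation}\label{eq:J}
\dot J\ge J/h\qquad\text{whenever }h\le H/400 .
\end{equation}
On $\{\chi\le2\}$ both sides equal $1$ almost everywhere. On $\{\chi>2\}$, \eqref{eq:chi} gives $\dot\chi\le-(2\chi-3)/(2h)$, so $\dot J/J\ge-1/h+2/h$. This proves~\eqref{eq:J}.

Suppose that the maximal interval of existence were bounded. Then $h$, being $1$-Lipschitz, has a limit at its end, and $H$ is bounded away from zero on it. The limit cannot be zero, because $J\le h$ would eventually be nondecreasing by~\eqref{eq:J}. Hence $1/h$ is bounded, $e$ is bounded, and the solution can be continued, a contradiction.

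\emph{Upper bound.}
We use a truncated virial function. Let $\Pi$ be the nearest-point projection onto the ball of radius $6\rho$, and put $f=\Pi(e)^\top U/\Omega^2$. Then $|f|\le0.03H$. The derivative of $U/\|U\|^2$ has norm $\|\dot U\|/\Omega^2\le1/\ell$, so it contributes at least $-0.03$ to $\dot f$.

On $\{\chi\le6\}$, we have $\frac{d}{dt}\Pi(e)=\dot e$ almost everywhere and $\|e+\bar\nu\|\le7\rho$. On $\{\chi>6\}$, the matrix $D\Pi(e)$ is positive semidefinite, has norm at most one, and annihilates $e$. Since $7\rho/\Omega=0.035H$, we obtain
\[
\dot f\ge\mathbf 1_{\{\chi\le6\}}-0.035H/h-0.03,\qquad
\dot h\le2\cdot\mathbf 1_{\{\chi\le6\}}-1 .
\]
Therefore $Z=h-2f-H/4$ satisfies $\dot Z\le-0.69+0.07H/h$. If $Z\ge0$, then $h\ge0.19H$ and so $\dot Z\le-1/4$. As $Z(0)\le h(0)\le T_0$, we conclude that $Z\le0$, and hence $h\le0.31H$, for all $t\ge4T_0$.

\emph{Lower bound.}
For $t\ge4T_0$, \eqref{eq:chi} gives $\dot\chi\le(63-\chi)/h$. The inequality $\chi\ge6$ cannot hold throughout $[4T_0,5T_0]$, since $h$ would become negative. Thus $\chi\le63$ and $J\ge h/123^2$ for $t\ge5T_0$.

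If $J\le10^{-7}H$ at such a time, then $h\le H/400$, and~\eqref{eq:J} gives
\[
\frac{d}{dt}\big(J-10^{-7}H\big)\ge123^{-2}-10^{-7}\ge10^{-7}.
\]
Since $J-10^{-7}H\ge-10^{-7}T_0$ at $t=5T_0$, we have $h\ge J\ge10^{-7}H$ for all $t\ge6T_0$.
\end{proof}

Let $\kappa_1,\kappa_2$ be the gains of Lemma~\ref{lm:chain} for $m=2$. The velocity observer is
\begin{equation}\label{eq:vel}
\dot z=w,\qquad
w=\hat v-\frac{\kappa_1\ell}{h}\,\phi_{2,1}\Big(\frac{z-y}{\ell}\Big),\qquad
\dot{\hat v}=-\frac{\kappa_2\ell}{h^2}\,\phi_{2,2}\Big(\frac{z-y}{\ell}\Big),
\end{equation}
with arbitrary initial values. It uses no information about the plant except $\ell$ and $v_0$.

\begin{theorem}\label{th:vel}
There is an absolute constant $c\ge1$ with the following property. If Assumption~\ref{as:motion} holds and $\|\nu(t)\|\le\epsilon\le\ell/200$ for all $t$, then every solution of~\eqref{eq:filter} and~\eqref{eq:vel} extends to $[0,\infty)$ and satisfies~\eqref{eq:close} for all $t\ge12T_0$. In particular, if $\epsilon=0$, then $z=q$ and $w=\dot q$ from that time on.
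\end{theorem}

\begin{proof}
Let $x_0=(z-q)/\ell$ and $x_1=h(\hat v-\dot q)/\ell$. In the time $\int dt/h$, these variables satisfy~\eqref{eq:chain} with $m=2$ and
\[
b_0=-\nu/\ell,\qquad b_1=0,\qquad b_2=\dot h\,x_1-h^2\ddot q/\ell .
\]
Assumption~\ref{as:motion} gives $\|b_2\|\le\|x_1\|+h^2/H^2$. On bounded intervals $h$, $1/h$ and $1/H$ are bounded, so Lemma~\ref{lm:chain}(b) with a large $\vartheta$ excludes finite escape.

Now let $t\ge12T_0$. On $[t-6T_0,t]$, Lemma~\ref{lm:scale} gives $h\le H/3\le T_0/3$. Hence this interval has length at least $18$ in the new time, and $\|b_2\|\le\|x_1\|+1$ on it. Lemma~\ref{lm:chain}(a) with $\vartheta=\epsilon/\ell\le1$ yields $\|x_0(t)\|\le C_2\vartheta$ and $\|x_1(t)\|\le C_2\sqrt\vartheta$. By~\eqref{eq:scale} and the lower bound on $h$,
\[
\|w-\dot q\|=\frac{\ell}{h}\,\big\|x_1-\kappa_1\phi_{2,1}(x_0+b_0)\big\|
\le10^7\big(C_2+\kappa_1(C_2+1)^2\big)\,\Omega\sqrt\vartheta .\qedhere
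\]
\end{proof}

\subsection{Disturbance Estimation}

From now on $m=r+2$, and $k_1,\dots,k_m$ are the corresponding gains of Lemma~\ref{lm:chain}. Choose any $T_1>0$. The disturbance observer is
\begin{equation}\label{eq:obs}
\begin{aligned}
\dot s&=\hat\xi-M(z)w-u_1,\\
\dot{\hat\xi}&=\beta(z,w)+\tau+\hat d_0-u_2,\\
\dot{\hat d}_j&=\hat d_{j+1}-u_{j+3},\qquad 0\le j<r,
\end{aligned}
\qquad\quad
u_i=k_iLT_1^{m-i}\,\phi_{m,i}\Big(\frac{s}{LT_1^m}\Big),
\end{equation}
where $\hat d_r=0$ and the initial values are arbitrary. The estimate is $\htd=\hat d_0$. It is a continuous state of the observer, so no filter is needed to extract an equivalent control. The following theorem is our main result.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:motion} and~\ref{as:model} hold, and suppose that, for all $t$,
\[
\|\nu(t)\|\le\epsilon\le\epsilon_*:=\min\{\ell/200,\ LT_1^m/\sigma\}.
\]
Then every solution of~\eqref{eq:filter}, \eqref{eq:vel} and~\eqref{eq:obs} with $0<h(0)\le T_0$ extends to $[0,\infty)$. Let
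\[
t\ge T:=12T_0+4m^2T_1,
\]
and suppose that, on the window $I=[t-4m^2T_1,\,t]$, the disturbance is regular, $\|\eta\|\le\epsilon_\eta$ and $\|\dot q\|\le V$. Then the following statements hold.

(a). With a constant $\bar C_r$ that depends only on $r$,
\begin{equation}\label{eq:main}
\|\htd(t)-\td(t)\|\le\bar C_r\Big(L^{\frac{2}{r+2}}(\sigma\epsilon)^{\frac{r}{r+2}}
+\frac{v_0^2+V^2}{\ell^2}\,\sigma\epsilon+\epsilon_\eta\Big).
\end{equation}

(b). If $\epsilon=\epsilon_\eta=0$, then $s(t)=0$, $\hat\xi(t)=\xi(t)$, and $\hat d_j(t)=\td^{(j)}(t)$ for $0\le j<r$, whatever the speed.
\end{theorem}

\begin{proof}
Order the states of~\eqref{eq:obs} as $s,\hat\xi,\hat d_0,\dots,\hat d_{r-1}$, with indices $i=0,\dots,m-1$. Divide the $i$-th state by $LT_1^{m-i}$ and time by $T_1$. This gives a system of the form~\eqref{eq:chain}. Its perturbations are multiples of $M(z)w$ and $\beta(z,w)+\tau$, which are locally bounded by Theorem~\ref{th:vel}. Lemma~\ref{lm:chain}(b) therefore gives global existence.

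(a). Since $I\subset[12T_0,\infty)$, Theorem~\ref{th:vel} allows us to apply Lemma~\ref{lm:trans} on $I$, with an absolute constant $\bar c$. Define
\[
e_0=s+a_0,\qquad e_1=\hat\xi-\xi-a_1,\qquad
e_{j+2}=\hat d_j-\td^{(j)}\quad(0\le j<r).
\]
Equations~\eqref{eq:mom}, \eqref{eq:trans} and~\eqref{eq:obs} give
\begin{align*}
\dot e_0&=e_1-u_1+a_1-\gamma_1, &
\dot e_1&=e_2-u_2+\gamma_2-\eta,\\
\dot e_{i-1}&=e_i-u_i\quad(2<i<m), &
\dot e_{m-1}&=-u_m-\td^{(r)} .
\end{align*}
The terms $\dot a_0$ and $\dot a_1$, which carry the velocity error, have cancelled. After time is divided by $T_1$, the variables $x_i=e_i/(LT_1^{m-i})$ satisfy~\eqref{eq:chain} on an interval of length $4m^2$, with
\[
b_0=-\frac{a_0}{LT_1^m},\qquad
b_1=\frac{a_1-\gamma_1}{LT_1^{m-1}},\qquad
b_2=\frac{\gamma_2-\eta}{LT_1^{r}},\qquad
b_m=-\frac{\td^{(r)}}{L},
\]
and all other $b_i$ equal to zero. Put $a=\sigma\epsilon/(LT_1^m)\le1$ and $\omega=T_1(v_0^2+V^2)^{1/2}/\ell$. By~\eqref{eq:transb},
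\[
\|b_0\|\le\bar ca,\qquad \|b_1\|\le\bar ca\omega,\qquad
\|b_2\|\le\bar b:=\bar ca\omega^2+\frac{\epsilon_\eta}{LT_1^r},\qquad \|b_m\|\le1 .
\]

Choose $\vartheta=\max\{\bar ca,\ p_2^{-1}(\bar b)\}$. Then $p_0(\vartheta)\ge\bar ca$, $p_2(\vartheta)\ge\bar b$ and $p_m(\vartheta)\ge1$. The identity $p_1^2=p_0p_2$ gives $p_1(\vartheta)\ge\bar ca\omega$. Hence Lemma~\ref{lm:chain}(a) applies, and
\[
\|e_2(t)\|\le C_mLT_1^r\,p_2(\vartheta)
\le C_mLT_1^r\big(p_2(\bar ca)+\bar b\big)
\le C_mLT_1^r\big(\bar c^{\,2}a^{r/m}+\bar b\big).
\]
The last step uses~\eqref{eq:scale} and $a\le1$. Finally,
\[
LT_1^ra^{r/m}=L^{2/m}(\sigma\epsilon)^{r/m},\qquad
LT_1^ra\omega^2=\sigma\epsilon\,(v_0^2+V^2)/\ell^2,
\]
which proves~\eqref{eq:main} with $\bar C_r=C_m\bar c^{\,2}$.

(b). In this case $a_0=a_1=0$ and $\vartheta=0$, so Lemma~\ref{lm:chain}(a) gives $e_i(t)=0$ for all $i<m$.
\end{proof}

\begin{remark}
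The time $T$ can be prescribed. Both assumptions remain valid when $v_0$ is increased, and $T_1$ is free. A shorter $T$ enlarges the second term of~\eqref{eq:main} and may lower $\epsilon_*$, but it does not change the first term. Since regularity is needed only on $I$, the conclusions hold again a time $4m^2T_1$ after any isolated jump of the disturbance.
\end{remark}

\begin{remark}
Assumption~\ref{as:model} is needed only for $\epsilon>0$. Without noise, \eqref{eq:trans} holds for $t\ge12T_0$ with $a_0=a_1=\gamma_1=\gamma_2=0$, and it suffices that $M$ and $\beta$ are Borel measurable and locally bounded. If the disturbance is not regular at all, Theorem~\ref{th:vel} still provides the exact momentum from noise-free positions. The observer of~\cite{deluca} then gives a low-pass filtered disturbance as in~\cite{zw}, now without a speed bound.
\end{remark}

\begin{remark}
The complete observer has $(r+5)n+2$ states and neither inverts nor factorizes a matrix. The vectors $M(z)w$ and $\nabla_qK(z,w)$ are the two partial gradients of the kinetic energy, and $G$ is the gradient of the potential energy. For a serial chain these energies cost $O(n)$ operations~\cite{featherstone}, and so do their gradients by reverse-mode differentiation~\cite{griewank}. With joint-wise friction, one evaluation of the observer dynamics therefore costs $O(n)$ operations.
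\end{remark}

\section{Worst-Case Experiments}\label{sec:exp}

We now compare~\eqref{eq:main} with the best accuracy that any method can guarantee. The experiments in this section are analytical. Each consists of two runs of the plant that produce the same data but have different disturbances. This is the usual way to bound the accuracy of differentiators from below~\cite{levant98,seeber}.

Fix $t\ge T$. A run of~\eqref{eq:plant} on $[0,t]$ is \emph{admissible} if Assumption~\ref{as:motion} holds, $\td$ is regular, $\|\dot q\|\le V$, $\|\nu\|\le\epsilon$ and $\|\eta\|\le\epsilon_\eta$. Define
\[
\mathcal R=\inf_E\ \sup_{\text{admissible runs}}\|E(y,\tau)-\td(t)\|,
\]
where $E$ ranges over all maps from the records of $y$ and $\tau$ on $[0,t]$ to $\R^n$. Such a map may use unlimited memory, the inverse inertia matrix, and the values of $V$, $\epsilon$ and $\epsilon_\eta$. We call the first joint \emph{cyclic} if $M$ and $G$ do not depend on $q_1$, as for an arm on a vertical base axis.

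\begin{theorem}\label{th:lower}
Let Assumption~\ref{as:model} hold, and let $M(q)\succeq\underline\sigma I_n$ for some $\underline\sigma>0$. Suppose that the first joint is cyclic and that the entry $M_{11}$ is not constant. Then there are $c_-,c_+,\epsilon_1>0$, independent of $V$, $\epsilon$, $\epsilon_\eta$ and $t$, such that
\[
c_-\,\mathcal E\le\mathcal R\le c_+\,\mathcal E,\qquad
\mathcal E=L^{\frac2{r+2}}\epsilon^{\frac r{r+2}}+V^2\epsilon+\epsilon_\eta,
\]
for all $V\ge v_0$, $0\le\epsilon\le\epsilon_1$ and $\epsilon_\eta\ge0$. The single observer~\eqref{eq:filter}, \eqref{eq:vel}, \eqref{eq:obs} achieves the upper bound for all these values.
\end{theorem}

The observer is causal, so the upper bound follows from Theorem~\ref{th:main} when $\epsilon_1\le\epsilon_*$. The next two subsections prove the lower bound. If two admissible runs share $y$ and $\tau$, then $2\mathcal R$ is at least the distance between their disturbances at time $t$. We write $t'\in[0,t]$ for the running time.

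\subsection{Experiment 1: Disturbances on a Resting Robot}

Fix a configuration $\bar q$ and a unit vector $\mathbf e$, and let $\tau=G(\bar q)+F(0)$. The two runs with $q=y=\bar q$, $\td=\pm\epsilon_\eta\mathbf e$ and $\eta=-\td$ are admissible. Hence
\begin{equation}\label{eq:low1}
\mathcal R\ge\epsilon_\eta .
\end{equation}

Next let $\eta=0$. We compare the undisturbed rest at $\bar q$ with the run that starts from the same state and is driven by the regular disturbance
\[
\td(t')=\frac{L}{r!}\max\{0,\,t'-t+\Delta\}^r\,\mathbf e,\qquad
\Delta=(\underline\sigma\epsilon/L)^{1/m}.
\]
For small $\epsilon$ we have $\Delta\le T\le t$. The undisturbed vector field is $C^1$ and vanishes at $(\bar q,0)$. Thus there is $\Lambda>0$ such that
\[
\|\ddot q\|\le\Lambda\big(\|q-\bar q\|+\|\dot q\|\big)+L\Delta^r/\underline\sigma
\]
as long as $\|q-\bar q\|+\|\dot q\|\le1$.

Let $A$ be the supremum of $\|\ddot q\|$ from time $t-\Delta$ until time $t$ or the first exit from this neighborhood. Then $A\le\Lambda(\Delta^2+\Delta)A+L\Delta^r/\underline\sigma$, so $A\le2L\Delta^r/\underline\sigma$ for small $\epsilon$. After $\epsilon_1$ is reduced, no exit occurs, $\|\dot q\|\le v_0\le V$ and $\|\ddot q\|\le v_0^2/\ell$. Moreover, $\|q-\bar q\|\le A\Delta^2/2\le\epsilon$. The run is therefore admissible with $y=\bar q$, and
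\begin{equation}\label{eq:low2}
\mathcal R\ge\frac{L\Delta^r}{2\,r!}
=\frac{1}{2\,r!}\,L^{\frac2{r+2}}(\underline\sigma\epsilon)^{\frac r{r+2}} .
\end{equation}
Neither~\eqref{eq:low1} nor~\eqref{eq:low2} uses the hypotheses on the first joint.

\subsection{Experiment 2: Steady Rotation of the First Joint}

Since $M_{11}$ is bounded and not constant, its Hessian is nonzero at some $\bar q$. Hence there are a unit vector $\mathbf e$ and constants $\alpha,\Lambda_G>0$ such that, for small $\lambda\ge0$,
\[
\|\nabla M_{11}(\bar q+\lambda\mathbf e)-\nabla M_{11}(\bar q)\|\ge\alpha\lambda,\qquad
\|G(\bar q+\lambda\mathbf e)-G(\bar q)\|\le\Lambda_G\lambda .
\]
Let $\mathbf e_1$ be the first coordinate vector, and consider the motions $q^\lambda(t')=\bar q+\lambda\mathbf e+Vt'\mathbf e_1$. Because the first joint is cyclic, the momentum is constant along each of them, and so is
\[
\beta^\lambda=\beta(q^\lambda,V\mathbf e_1)
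=\tfrac12V^2\nabla M_{11}(\bar q+\lambda\mathbf e)-G(\bar q+\lambda\mathbf e)-F(V\mathbf e_1).
\]
By~\eqref{eq:mom}, $q^\lambda$ solves~\eqref{eq:plant} with $\eta=0$, $\tau=-\beta^0$ and the constant disturbance $\td=\beta^0-\beta^\lambda$. The runs for $\lambda=0$ and $\lambda=\epsilon$ are admissible with the same output $y=q^0$. Therefore
\begin{equation}\label{eq:low3}
2\mathcal R\ge\big(\alpha V^2/2-\Lambda_G\big)\epsilon .
\end{equation}
For small $\epsilon_1$, \eqref{eq:low2} implies $\epsilon\le\mathcal R$, and then~\eqref{eq:low3} gives $V^2\epsilon\le(4+2\Lambda_G)\mathcal R/\alpha$. Together with~\eqref{eq:low1} and~\eqref{eq:low2}, this bounds each term of $\mathcal E$ by a constant multiple of $\mathcal R$. The proof of Theorem~\ref{th:lower} is complete.\hfill$\square$

\begin{remark}
Consider a frictionless two-link arm in a horizontal plane, for which $M_{11}=J_1+2J_2\cos q_2$ with $J_2>0$. The stretched arm rotates freely at any speed $V$. With the elbow bent by $\epsilon$, the same rotation is sustained by $\tau=0$ and $\td=[\,0\ \ J_2V^2\sin\epsilon\,]^\top$. Thus $\mathcal R\ge\frac12J_2V^2\sin\epsilon$, and the speed-dependent term appears even when the actuators are switched off.
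\end{remark}

\section{Conclusion}\label{sec:concl}

We have shown that, under a quadratic growth condition on the acceleration, a regular disturbance on an exactly modeled Euler-Lagrangian system can be reconstructed from noise-free positions in a prescribed time. No speed bound, velocity signal or inertia inversion is required. For smooth models and small noise, the same observer has an error of order $L^{2/(r+2)}\epsilon^{r/(r+2)}+V^2\epsilon+\epsilon_\eta$ at speeds $V\ge v_0$. This order is optimal when the first joint is cyclic and has a nonconstant inertia.

The analysis is in continuous time, and no simulations or hardware tests are reported. The dimensionless gains and constants in Sec.~\ref{sec:main} are explicit and independent of $n$, but they were chosen to keep the proofs short and are far too conservative for direct use. Practical gain values and a sampled-data version remain to be worked out.

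\end{document}
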